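\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\done}{\hspace*{\fill}$\blacksquare$\par}

\begin{document}
\title{A Short Proof of the Second-Order Asymptotics of Random Number
Conversion via Restricted Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumagai and Hayashi determined the limiting optimal fidelity of random number
conversion (RNC) between two non-uniform i.i.d.\ sources on finite alphabets,
when the conversion passes through a storage whose first-order rate is the
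entropy of the initial source. The limit is the same for deterministic and
majorization conversions, and it is given by a generalized Rayleigh-normal
distribution function. We give a short, self-contained proof of this theorem.
In the direct part, the encoder reduces the rank of the source sequence modulo
the number of storage states, and the decoder is inverse transform sampling.
In the converse part, one convolution turns an arbitrary conversion into a
feasible point of the variational problem that defines the limit. That problem
is never solved, and all values of its parameters are treated at once.
For the same sources, we also recover the universality of the encoder, the
second-order conversion rate, and the limiting fidelity of RNC without storage.
\end{abstract}

\section{Introduction}

Random number conversion (RNC) asks how well a function of $n$ independent
samples from a distribution $P$ can imitate independent samples from another
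distribution $Q$. When $Q$ is uniform, the first-order theory is due to Vembu
and Verd\'u \cite{VV95}, and the second-order rate is governed by the normal
distribution \cite{Hay08}. When neither distribution is uniform, Kumagai and
Hayashi \cite{KH1} found that a new family, the Rayleigh-normal distributions,
takes its place. In \cite{KH2} they required the conversion to pass through a
storage of limited size. Their main theorem \cite[Theorem 26]{KH2} concerns
non-uniform $P$ and $Q$ on finite sets, a storage of $H(P)n+s_2\sqrt n$ bits,
and $\frac{H(P)}{H(Q)}n+t_2\sqrt n$ copies of $Q$. It identifies the limit of
the optimal fidelity with the value of a variational problem for two normal
distributions. They also showed that LOCC conversion of pure entangled states
via a storage reduces to the majorization version of this problem.

The proof in \cite{KH2}, which is the only one that we know, is long. Its
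direct part cuts the sorted source into many cells and builds a map on each,
with separate estimates on the two sides of the storage threshold. Its converse
part needs the explicit solution of the variational problem. That solution
involves the roots of two transcendental equations and leads to five cases,
three of which require a further partition argument. The proofs without
storage in \cite{KH1}, and in the thermodynamic extension \cite{CTK18}, also
use partitions and the explicit solution. A simpler approach to second-order
conversion rates, through hypothesis testing, was developed in \cite{LCRTK24},
but it measures the error by the trace distance. At a fixed blocklength, the
majorization problem without storage has an exact solution \cite{VJN00}; see
\cite{MMLBB26} for a recent general treatment. We do not need it.

In this paper, we prove the theorem of \cite{KH2} in full by passing directly
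between conversions and feasible points of the variational problem. Two
observations make this possible. First, the $i$-th largest mass of a
distribution is at most $1/i$. The rounding errors of inverse transform
sampling therefore add up to a harmonic sum, and a margin of $O(\log n)$ bits
makes them negligible. This replaces the cells of the direct part. Second,
suppose that we smooth the distribution of the logarithm of the rank with a
kernel supported on the negative half-line. This does not decrease the
fidelity, and it preserves both the majorization constraint and the storage
constraint. This replaces the explicit solution and the case analysis of the
converse part. No lemma of \cite{KH1} or \cite{KH2} is used.

Several ingredients are known. The logarithm of the rank is the variable used
in \cite{KH1,KH2}, and its comparison with the self-information is standard in
source coding \cite[Theorems 2--4]{KV12}. Our encoder is an explicit version of
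the one in \cite{KH2}, which keeps the likely sequences and spreads the others
evenly over the storage. Simulation by aligning two partitions of the unit
interval is classical \cite{HH97}, and Altu\u{g} and Wagner
\cite[Proposition 3.1]{AW09} analyzed essentially our decoding map for sorted
distributions. Uniform convergence of cumulative rank profiles has been
combined with Scheff\'e's lemma to compute a limiting fidelity in entanglement
embezzlement \cite{ZLC26}. Our contribution is the pair of reductions described
above, and the short proof that they give.

The remaining sections are arranged as follows. Section \ref{sec:RN} recalls
the limiting distribution. Section \ref{sec:one} defines the conversions and
states two non-asymptotic lemmas. Section \ref{sec:asy} states the theorem, and
Section \ref{sec:rel} gives its consequences. The proofs are collected in
Section \ref{sec:proof}, where Subsections \ref{pf:fold}--\ref{pf:con} form the
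whole proof of the theorem. Section \ref{sec:con} concludes the paper.

\section{Generalized Rayleigh-Normal Distribution}\label{sec:RN}

We write $\Phi_{\mu,v}$ and $\phi_{\mu,v}$ for the distribution function and
the density of the normal law $N(\mu,v)$, and put $\Phi:=\Phi_{0,1}$. For
non-negative functions on $\R$, set
\[
F(a,b):=\int\sqrt{ab},\qquad \Delta(a,b):=\int\max\{a-b,0\}.
\]
On a discrete set the integrals are replaced by sums. For probability
distributions, $F$ is the fidelity and $\Delta$ is the variational distance. If
$c$ has total mass at most $1$, then the bound
$\sqrt a\le\sqrt b+\sqrt{\max\{a-b,0\}}$ and the Schwarz inequality give
\begin{equation}\label{stab}
F(a,c)\le F(b,c)+\sqrt{\Delta(a,b)}.
\end{equation}

\begin{df}[{\cite[Definition 1]{KH2}}]
For $s\in\R$, let $\cA_s$ consist of the non-decreasing, continuously
differentiable functions $A$ on $\R$ with $\Phi\le A\le1$ and $A(s)=1$. For
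$v>0$ and $\mu\in\R$, put
\[
\Gamma_{v,s}(\mu):=\sup_{A\in\cA_s}F(A',\phi_{\mu,v}),\qquad
Z_{v,s}(\mu):=1-\Gamma_{v,s}(\mu)^2.
\]
We call $Z_{v,s}$ the generalized Rayleigh-normal distribution function.
\end{df}

Dropping the condition $A(s)=1$ defines $\cA_\infty$, $\Gamma_{v,\infty}$ and
the Rayleigh-normal distribution function $Z_{v,\infty}$ of \cite{KH1}. Note
that the definition allows $A(-\infty)>0$.

The proof of the main theorem uses only this definition. The following property
is needed later, to turn the theorem into a statement about rates.

\begin{prp}\label{prp:Z}
For $v>0$ and $s\in\R$, the function $Z_{v,s}$ is a continuous, strictly
increasing bijection from $\R$ onto $(0,1)$.
\end{prp}
The proof is in Subsection \ref{pf:Z}.

\section{Non-Asymptotic Setting}\label{sec:one}

Put $[k]:=\{1,\dots,k\}$. A distribution $r$ on $[d]$ is extended to $\N$ by
zeros, and its partial sums are written
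\[
r[k]:=r(1)+\dots+r(k),\qquad r[0]:=0.
\]
For a distribution $P$ on a finite set, $P^\downarrow$ lists its masses in
non-increasing order. Thus $P^\downarrow(i)\le1/i$. The base of $\log$ is $2$.

\subsection{Deterministic and Majorization Conversions}

Let $P$ and $Q$ be distributions on finite sets $\cX$ and $\cY$, and let
$W_f(P)$ be the image of $P$ under a map $f$. A storage of $N$ bits is
identified with $[2^N]$. The optimal fidelity of deterministic conversions via
this storage is
\[
F^{\cD}(P\to Q|N):=\max\{F(W_{f'\circ f}(P),Q)\mid
f:\cX\to[2^N],\ f':[2^N]\to\cY\}.
\]
We write $P\prec R$ when $P^\downarrow[k]\le R^\downarrow[k]$ for all $k$. The
optimal fidelity of majorization conversions is
\[
F^{\cM}(P\to Q|N):=\sup\{F(R,Q)\mid P\prec P'\prec R\},
\]
where $P'$ and $R$ range over the distributions on $[2^N]$ and on $\cY$.
Without storage, $F^{\cD}(P\to Q)$ is the maximum of $F(W_f(P),Q)$ over
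$f:\cX\to\cY$, and $F^{\cM}(P\to Q)$ is the supremum of $F(R,Q)$ over
$R\succ P$.

A map sends $k$ points to at most $k$ points, so $P\prec W_f(P)$. Hence, with
or without storage,
\begin{equation}\label{DM}
F^{\cD}\le F^{\cM}.
\end{equation}

\subsection{Encoder and Decoder}

The first lemma describes the encoder.

\begin{lem}\label{lem:fold}
Let $p$ be a non-increasing distribution on $\N$, let $M\in\N$, and let
$f:\N\to[M]$ be reduction modulo $M$. Then $w:=W_f(p)$ satisfies
\[
\frac{1-p[M]}{M}\le w(i)\le p(i)+\frac1M\qquad(i\in[M]).
\]
In particular, $w(i)\le2/i$ and $w[k]\le p[k]+k/M$ for all $i,k\in\N$.
\end{lem}

The second lemma provides the decoder. It says that an inequality between
partial sums can be realized by a map, if it holds with a multiplicative margin
$K$ in the index. Neither distribution has to be sorted.

\begin{lem}\label{lem:round}
Let $w$ be a distribution on $[M]$ with $w(i)\le2/i$ for all $i$, and let $r$
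be a distribution on $[d]$. Suppose that $K\in\N$ and $\epsilon\ge0$ satisfy
\[
w[Kj]\le r[j]+\epsilon\qquad(j\in[d]).
\]
Then some map $f':[M]\to[d]$ satisfies
\[
\Delta(r,W_{f'}(w))\le\epsilon+\frac{2(1+\ln d)}{K}.
\]
\end{lem}
These lemmas are proved in Subsections \ref{pf:fold} and \ref{pf:round}.

\section{Second-Order Asymptotics}\label{sec:asy}

Let $H(P)$ and $V(P)$ be the mean and the variance of $-\log P(X)$ for
$X\sim P$. We call $P$ non-uniform when it is not uniform on its support, that
is, when $V(P)>0$. For non-uniform $P$ and $Q$, put
\[
C_{P,Q}:=\frac{H(P)V(Q)}{V(P)H(Q)},\qquad D_{P,Q}:=\frac{H(Q)}{\sqrt{V(P)}}.
\]
Given $s_2,t_2\in\R$, let the storage size $S_n$ and the number $T_n$ of target
copies be any integers with
\begin{equation}\label{ST}
S_n=H(P)n+s_2\sqrt n+o(\sqrt n),\qquad
T_n=\frac{H(P)}{H(Q)}n+t_2\sqrt n+o(\sqrt n).
\end{equation}
We abbreviate
\[
v:=C_{P,Q},\qquad s:=\frac{s_2}{\sqrt{V(P)}},\qquad \mu:=t_2D_{P,Q}.
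\]

\begin{thm}[{\cite[Theorem 26]{KH2}}]\label{main}
Let $P$ and $Q$ be non-uniform distributions on finite sets, and let $S_n$ and
$T_n$ satisfy (\ref{ST}). Then
\[
\lim_{n\to\infty}F^{\cD}(P^n\to Q^{T_n}|S_n)
=\lim_{n\to\infty}F^{\cM}(P^n\to Q^{T_n}|S_n)
=\sqrt{1-Z_{v,s}(\mu)}.
\]
\end{thm}

The right-hand side equals $\Gamma_{v,s}(\mu)$. By (\ref{DM}), the theorem
follows from a direct part and a converse part, which are the next two
propositions.

\begin{prp}\label{prp:dir}
Under the assumptions of Theorem \ref{main}, rank the elements of $\cX^n$ by
decreasing probability, breaking ties arbitrarily. Let $f_n:\cX^n\to[2^{S_n}]$
be the rank modulo $2^{S_n}$. Then there are maps $f'_n:[2^{S_n}]\to\cY^{T_n}$
with
\[
\liminf_{n\to\infty}F(W_{f'_n\circ f_n}(P^n),Q^{T_n})\ge\Gamma_{v,s}(\mu).
\]
\end{prp}

\begin{prp}\label{prp:con}
Under the assumptions of Theorem \ref{main},
\[
\limsup_{n\to\infty}F^{\cM}(P^n\to Q^{T_n}|S_n)\le\Gamma_{v,s}(\mu).
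\]
\end{prp}

Both rest on a central limit theorem for the rank. To state it, we introduce
the following notation, in which the dependence on $n$ is suppressed:
\begin{equation}\label{not}
p:=(P^n)^\downarrow,\quad q:=(Q^{T_n})^\downarrow,\quad M:=2^{S_n},\quad
x_j:=\frac{\log j-H(P)n}{\sqrt{V(P)n}}\quad(j\in\N).
\end{equation}
We also put $G:=\Phi_{\mu,v}$ and $g:=\phi_{\mu,v}$. Observe that $x_M\to s$.

\begin{lem}\label{lem:clt}
Under the assumptions of Theorem \ref{main}, let $I\sim p$ and $J\sim q$. Then
\[
\epsilon_n:=\sup_{x}|\Pr(x_I\le x)-\Phi(x)|+\sup_{x}|\Pr(x_J\le x)-G(x)|\to0.
\]
In particular, $|p[j]-\Phi(x_j)|\le\epsilon_n$ and
$|q[j]-G(x_j)|\le\epsilon_n$ for all $j\in\N$.
\end{lem}
We prove Lemma \ref{lem:clt} in Subsection \ref{pf:clt}, and the two
propositions in Subsections \ref{pf:dir} and \ref{pf:con}.

\section{Related Topics}\label{sec:rel}

The corollaries of this section are proved in Subsection \ref{pf:cor}.

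\subsection{Universality of the Encoder}

The encoder $f_n$ depends on neither $Q$ nor $t_2$. It is also an
asymptotically optimal generator of uniform random numbers. Together with
Proposition \ref{prp:dir}, the following statement recovers
\cite[Lemma 27]{KH2}.

\begin{cor}\label{cor:uni}
Let $P$ be non-uniform, let $S_n$ satisfy (\ref{ST}), and let $U_M$ be uniform
on $[M]$ with $M=2^{S_n}$. Then
\[
\lim_{n\to\infty}F(W_{f_n}(P^n),U_M)
=\lim_{n\to\infty}F^{\cD}(P^n\to U_M)=\sqrt{1-\Phi(s)}.
\]
\end{cor}

\subsection{Maximum Conversion Number}

For $i\in\{\cD,\cM\}$ and $0<\nu<1$, let $L^i_n(P,Q|\nu,S_n)$ be the largest
$L$ such that $F^i(P^n\to Q^L|S_n)\ge\nu$.

\begin{cor}[\cite{KH2}]\label{cor:rate}
For non-uniform $P$ and $Q$, and for $S_n$ as in (\ref{ST}),
\[
L^i_n(P,Q|\nu,S_n)=\frac{H(P)}{H(Q)}n
+\frac{Z_{v,s}^{-1}(1-\nu^2)}{D_{P,Q}}\sqrt n+o(\sqrt n).
\]
\end{cor}

\subsection{RNC without Storage}

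The same argument gives the limiting fidelity found in \cite{KH1}.

\begin{cor}[\cite{KH1}]\label{cor:free}
For non-uniform $P$ and $Q$, $T_n$ as in (\ref{ST}), and $i\in\{\cD,\cM\}$,
\[
\lim_{n\to\infty}F^i(P^n\to Q^{T_n})=\sqrt{1-Z_{v,\infty}(\mu)}.
\]
\end{cor}

\subsection{Sources with Memory}

The extension beyond i.i.d.\ sources was left open in \cite{KH2}. Our proof
covers the sources whose self-information is asymptotically normal in the
following sense.

\begin{cor}\label{cor:gen}
Let $X_n\sim P_n$ and $Y_n\sim Q_n$ take values in sets of cardinality
$2^{O(n)}$, and let $S_n\in\N$. Suppose that, for some $a_n,\mu,s\in\R$ and
$\sigma,v>0$,
\[
\frac{-\log P_n(X_n)-a_n}{\sigma\sqrt n}\to N(0,1),\qquad
\frac{-\log Q_n(Y_n)-a_n}{\sigma\sqrt n}\to N(\mu,v)
\]
in distribution, and that $(S_n-a_n)/(\sigma\sqrt n)\to s$. Then
$F^i(P_n\to Q_n|S_n)\to\sqrt{1-Z_{v,s}(\mu)}$ for $i\in\{\cD,\cM\}$.
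\end{cor}

\section{Proofs}\label{sec:proof}

Besides the central limit theorem, we use three textbook facts
\cite[Chapter 2]{Vaa98}. Adding a term that tends to $0$ in probability does
not change a limit in distribution (Slutsky). Distribution functions that
converge pointwise to a continuous distribution function converge uniformly
(P\'olya). Probability densities that converge pointwise to a probability
density converge in $L^1$ (Scheff\'e).

\subsection{Proof of Lemma \ref{lem:fold}}\label{pf:fold}

Let $m_l:=p[lM]-p[(l-1)M]$ be the mass of the $l$-th block of $M$ consecutive
integers, and let $i\in[M]$. Since $p$ is non-increasing,
\[
p(i+lM)\ge \frac{m_{l+2}}{M}\quad(l\ge0),\qquad
p(i+lM)\le \frac{m_l}{M}\quad(l\ge1).
\]
Summing over $l$ gives the two bounds on $w(i)=\sum_{l\ge0}p(i+lM)$. The last
assertions follow from the upper bound, since $p(i)\le1/i$ and $1/M\le1/i$.
\done

\subsection{Proof of Lemma \ref{lem:round}}\label{pf:round}

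Replace $r$ by the distribution whose partial sums are
$\min\{1,r[j]+\epsilon\}$ for $j\ge1$. This raises the first mass by at most
$\epsilon$ and raises no other mass, so it moves $r$ by at most $\epsilon$ in
variational distance. We may therefore assume that $\epsilon=0$.

Put $i_0:=0$. For $j\in[d]$, let $i_j$ be the largest $i\in\{0,\dots,M\}$ with
$w[i]\le r[j]$. Then $i_0\le i_1\le\dots\le i_d=M$. Define $f'(i):=j$ for
$i_{j-1}<i\le i_j$. Since $w[i_{j-1}]\le r[j-1]$,
\[
r(j)-W_{f'}(w)(j)=(r[j]-w[i_j])-(r[j-1]-w[i_{j-1}])\le r[j]-w[i_j].
\]
The right-hand side vanishes if $i_j=M$. Otherwise
$w[i_j+1]>r[j]\ge w[Kj]$, which forces $i_j+1>Kj$, and so
\[
r[j]-w[i_j]<w(i_j+1)\le\frac{2}{Kj}.
\]
Summing over $j$ and using $\sum_{j\le d}1/j\le1+\ln d$ proves the lemma.
\done

\subsection{Proof of Lemma \ref{lem:clt}}\label{pf:clt}

The variable $Y:=1/(I\,p(I))$ satisfies $Y\ge1$ and
$\mathbb{E}Y\le\sum_{i\le|\cX|^n}1/i=O(n)$. By Jensen's inequality, the
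non-negative variable $\log Y=-\log p(I)-\log I$ has mean $O(\log n)$. Hence
$(\log Y)/\sqrt n\to0$ in probability. Now $-\log p(I)$ is distributed as a sum
of $n$ i.i.d.\ variables with mean $H(P)$ and variance $V(P)$. Therefore
$x_I\to N(0,1)$ in distribution.

In the same way, $\log J$ may be replaced by $-\log q(J)$. The latter is
distributed as a sum of $T_n$ i.i.d.\ variables, and by (\ref{ST}) its mean and
variance satisfy
\[
\frac{T_nH(Q)-H(P)n}{\sqrt{V(P)n}}\to\mu,\qquad
\frac{T_nV(Q)}{V(P)n}\to v.
\]
Therefore $x_J\to N(\mu,v)$ in distribution. P\'olya's theorem gives
$\epsilon_n\to0$, and the choice $x=x_j$ gives the last assertion.
\done

\subsection{Proof of Proposition \ref{prp:dir} (Direct Part)}\label{pf:dir}

Put $d:=|\cY|^{T_n}$, and identify $\cY^{T_n}$ with $[d]$ so that $Q^{T_n}=q$.
The content of the storage has the distribution $w:=W_{f_n}(P^n)$ of Lemma
\ref{lem:fold}. Fix $A\in\cA_s$. All the terms $o(1)$ below are uniform in $j$.

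First we discretize $A$. Put $y_j:=G^{-1}(q[j])$, so that $y_0=-\infty$ and
$y_d=\infty$. Define a distribution $r$ on $[d]$ by $r[j]:=A(y_j)$ for
$j\in[d]$, where $A(\infty)=1$. Then $r(j)\ge\int_{y_{j-1}}^{y_j}A'$ and
$q(j)=\int_{y_{j-1}}^{y_j}g$. The Schwarz inequality on each interval gives
\begin{equation}\label{d1}
F(r,q)\ge F(A',g).
\end{equation}
The function $A\circ G^{-1}$ extends continuously to $[0,1]$, and is thus
uniformly continuous. Since $|q[j]-G(x_j)|\le\epsilon_n$, we get
\begin{equation}\label{d2}
r[j]=A(x_j)+o(1).
\end{equation}

Next we take $K:=n^2$ and claim that
\begin{equation}\label{d3}
w[Kj]\le A(x_j)+o(1).
\end{equation}
Multiplying $j$ by $K$ shifts $x_j$ by $(\log K)/\sqrt{V(P)n}=o(1)$. If
$j\le M/K^2$, then Lemmas \ref{lem:fold} and \ref{lem:clt} give
\[
w[Kj]\le p[Kj]+\frac1K=\Phi(x_j)+o(1)\le A(x_j)+o(1).
\]
If $j>M/K^2$, then $x_j\ge s-o(1)$. Since $A$ is non-decreasing and continuous
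with $A(s)=1$, we have $A(x_j)\ge1-o(1)$. This proves (\ref{d3}).

By (\ref{d2}) and (\ref{d3}), Lemma \ref{lem:round} applies with
$\epsilon=o(1)$. As $\ln d=O(n)=o(K)$, it yields maps $f'$ with
$\Delta(r,W_{f'}(w))\to0$. By (\ref{stab}) and (\ref{d1}),
\[
F(W_{f'}(w),q)\ge F(A',g)-o(1).
\]
Finally, let $f'_n$ maximize the left-hand side among all maps $[M]\to[d]$.
This choice does not depend on $A$, so we may take the supremum over
$A\in\cA_s$ after letting $n\to\infty$.
\done

\subsection{Proof of Proposition \ref{prp:con} (Converse Part)}\label{pf:con}

Let $P^n\prec P'\prec R$, where $P'$ is a distribution on $[M]$ and $R$ is a
distribution on $\cY^{T_n}$. Then $r:=R^\downarrow$ satisfies
\begin{equation}\label{c0}
r[j]\ge p[j]\quad(j\in\N),\qquad r[M]=1,
\end{equation}
and $F(R,Q^{T_n})\le F(r,q)$ by the rearrangement inequality.

Fix $\delta>0$ and a continuous probability density $\kappa$ supported in
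$[-2\delta,-\delta]$. We smooth $r$ and $q$ into the densities
\[
b(x):=\sum_jr(j)\kappa(x-x_j),\qquad g_n(x):=\sum_jq(j)\kappa(x-x_j).
\]
The Schwarz inequality gives
$\sum_j\sqrt{r(j)q(j)}\,\kappa(x-x_j)\le\sqrt{b(x)g_n(x)}$. Integrating over
$x$ and using (\ref{stab}), we obtain
\begin{equation}\label{c1}
F(r,q)\le F(b,g_n)\le F(b,g)+\sqrt{\Delta(g_n,g)}.
\end{equation}

We now show that the distribution function $B$ of $b$ is almost feasible. It is
continuously differentiable, and the position of the support of $\kappa$ gives
\[
B(x)\ge\sum_{j:\,x_j\le x+\delta}r(j).
\]
Let $n$ be so large that $x_M\le s+\delta$ and
$\eta_n:=\epsilon_n/(1-\Phi(s))<1$. Then (\ref{c0}) and Lemma \ref{lem:clt}
give $B(s)=1$ and $B\ge\Phi-\epsilon_n$. Put $A:=\eta_n+(1-\eta_n)B$. This
function equals $1$ on $[s,\infty)$. For $x\le s$ we have
$\epsilon_n\le\eta_n(1-\Phi(x))$, and hence
\[
1-A(x)=(1-\eta_n)(1-B(x))\le(1-\eta_n)(1+\eta_n)(1-\Phi(x))\le1-\Phi(x).
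\]
Thus $A\in\cA_s$, and $A'=(1-\eta_n)b$. It follows that
$\sqrt{1-\eta_n}\,F(b,g)\le\Gamma_{v,s}(\mu)$. As $R$ was arbitrary, (\ref{c1})
yields
\begin{equation}\label{c2}
F^{\cM}(P^n\to Q^{T_n}|S_n)\le
\frac{\Gamma_{v,s}(\mu)}{\sqrt{1-\eta_n}}+\sqrt{\Delta(g_n,g)}.
\end{equation}

Since $\kappa$ is bounded and continuous, Lemma \ref{lem:clt} shows that
$g_n(x)=\mathbb{E}\,\kappa(x-x_J)$ converges to $(\kappa*g)(x)$ for every $x$.
By Scheff\'e's lemma,
\[
\lim_{n\to\infty}\Delta(g_n,g)=\Delta(\kappa*g,g)
\le\sup_{|t|\le2\delta}\Delta(\phi_{\mu+t,v},\phi_{\mu,v}),
\]
and the right-hand side tends to $0$ with $\delta$. Letting $n\to\infty$ and
then $\delta\to0$ in (\ref{c2}) proves the proposition. This completes the
proof of Theorem \ref{main}.
\done

\subsection{Proof of Proposition \ref{prp:Z}}\label{pf:Z}

Write $\Gamma:=\Gamma_{v,s}$. By (\ref{stab}),
$|\Gamma(\mu)-\Gamma(\mu')|^2\le\Delta(\phi_{\mu,v},\phi_{\mu',v})$, so
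$\Gamma$ is continuous. For $A\in\cA_s$ the derivative $A'$ vanishes on
$[s,\infty)$. Hence $\Gamma(\mu)^2\le\Phi_{\mu,v}(s)$, which is less than $1$
and tends to $0$ as $\mu\to\infty$.

Let $0<\theta<1$, and let $B$ be the distribution function of a continuous
density with compact support. For all sufficiently negative $\mu$, the function
$\theta+(1-\theta)B(\cdot-\mu)$ lies in $\cA_s$, so that
$\Gamma(\mu)\ge\sqrt{1-\theta}\,F(B',\phi_{0,v})$. This bound can be made
arbitrarily close to $1$. Hence $\Gamma(\mu)\to1$ as $\mu\to-\infty$.

For strict monotonicity, fix $\delta>0$ and take $B'$ supported in
$[s-\delta,s]$. The ratio $\Phi(x)/\Phi(x+\delta)$ is continuous, is less than
$1$, and tends to $0$ as $x\to-\infty$. So for all small $\theta>0$ it is at
most $1-\theta$ on $(-\infty,s]$. For such $\theta$ and every $A\in\cA_s$, the
function $(1-\theta)A(\cdot+\delta)+\theta B$ lies in $\cA_s$. The derivatives
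of its two terms are never both positive, and therefore
\[
\Gamma(\mu-\delta)\ge\sqrt{1-\theta}\,\Gamma(\mu)
+\sqrt\theta\,F(B',\phi_{\mu-\delta,v}).
\]
The last fidelity is positive, so the right-hand side exceeds $\Gamma(\mu)$
when $\theta$ is small.
\done

\subsection{Proofs of the Corollaries}\label{pf:cor}

\emph{Corollary \ref{cor:uni}.} The assertion about $p$ in Lemma \ref{lem:clt}
does not involve $Q$. Together with Lemma \ref{lem:fold}, it gives
$F(W_{f_n}(P^n),U_M)\ge\sqrt{1-p[M]}\to\sqrt{1-\Phi(s)}$. Conversely, let
$f:\cX^n\to[M]$ be any map, and put $k:=\lceil M/n\rceil$. The image of the $k$
most likely sequences has at most $k$ points and has probability at least
$p[k]$. The Schwarz inequality on this image and on its complement gives
\[
F(W_f(P^n),U_M)\le\sqrt{k/M}+\sqrt{1-p[k]}.
\]
The right-hand side tends to $\sqrt{1-\Phi(s)}$, because $x_k\to s$.
\done

\medskip
\emph{Corollary \ref{cor:rate}.} Discarding an output symbol is a deterministic
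conversion, and it does not decrease the fidelity. Hence
$F^i(P^n\to Q^L|S_n)$ is non-increasing in $L$. Put
$t^*:=Z_{v,s}^{-1}(1-\nu^2)/D_{P,Q}$. By Theorem \ref{main} and Proposition
\ref{prp:Z}, the limit of $F^i(P^n\to Q^{T_n}|S_n)$ is greater than $\nu$ when
$t_2<t^*$, and less than $\nu$ when $t_2>t^*$. The expansion follows.
\done

\medskip
\emph{Corollary \ref{cor:free}.} For the direct part, repeat Subsection
\ref{pf:dir} with $A\in\cA_\infty$ and with $p$ in place of $w$. Now (\ref{d3})
holds for all $j$ at once, because $p[Kj]=\Phi(x_j)+o(1)$.

For the converse part, let $R\succ P^n$ and $r:=R^\downarrow$. Fix any $s_2$,
and choose $S_n$ as in (\ref{ST}). The mass of $r$ outside $[M]$ is at most
$1-p[M]$. Moving it to the point $1$ gives a distribution on $[M]$ that
majorizes $p$. Hence, by (\ref{stab}),
\[
F(R,Q^{T_n})\le F(r,q)\le F^{\cM}(P^n\to Q^{T_n}|S_n)+\sqrt{1-p[M]}.
\]
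The right-hand side tends to $\Gamma_{v,s}(\mu)+\sqrt{1-\Phi(s)}$, and
$\Gamma_{v,s}\le\Gamma_{v,\infty}$. Let $s_2\to\infty$ and use (\ref{DM}).
\done

\medskip
\emph{Corollary \ref{cor:gen}.} In (\ref{not}), take $p:=P_n^\downarrow$,
$q:=Q_n^\downarrow$ and $x_j:=(\log j-a_n)/(\sigma\sqrt n)$. The proof of Lemma
\ref{lem:clt} applies, with the assumed limits in place of the central limit
theorem. Subsections \ref{pf:dir} and \ref{pf:con} use only that lemma and the
relations $x_M\to s$, $x_{Kj}-x_j=O((\log n)/\sqrt n)$ and $\ln d=O(n)$, all of
which still hold.
\done

\section{Conclusion}\label{sec:con}

We have reproved the theorem of Kumagai and Hayashi on RNC between non-uniform
sources via a storage at the entropy rate. After the central limit theorem for
the rank, every feasible function of the variational problem gives a conversion
by rounding, and every conversion gives a feasible function by smoothing. The
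two optimal values therefore agree, whatever the optimizer may be.

The paper \cite{KH2} contains other results that we have neither used nor
reproved. They include the explicit formula for $Z_{v,s}$, the cases of a
uniform source, a uniform target or a smaller first-order storage rate, and the
reduction of LOCC conversion to $F^{\cM}$. Since the error terms in our proof
are explicit or are moduli of continuity, it would be natural to combine them
with the Berry--Esseen theorem and study the speed of convergence. We leave
this for future work.

\begin{thebibliography}{99}

\bibitem{VV95}
S. Vembu and S. Verd\'u, ``Generating random bits from an arbitrary source:
Fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~5,
pp.~1322--1332, 1995.

\bibitem{Hay08}
M. Hayashi, ``Second-order asymptotics in fixed-length source coding and
intrinsic randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~10,
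pp.~4619--4637, 2008.

\bibitem{KH1}
W. Kumagai and M. Hayashi, ``Second-order asymptotics of conversions of
distributions and entangled states based on Rayleigh-normal probability
distributions,'' arXiv:1306.4166.

\bibitem{KH2}
W. Kumagai and M. Hayashi, ``Random number conversion and LOCC conversion via
restricted storage,'' arXiv:1401.3781.

\bibitem{CTK18}
C. T. Chubb, M. Tomamichel, and K. Korzekwa, ``Beyond the thermodynamic limit:
finite-size corrections to state interconversion rates,'' arXiv:1711.01193.

\bibitem{LCRTK24}
P. Lipka-Bartosik, C. T. Chubb, J. M. Renes, M. Tomamichel, and K. Korzekwa,
``Quantum dichotomies and coherent thermodynamics beyond first-order
asymptotics,'' arXiv:2303.05524.

\bibitem{VJN00}
G. Vidal, D. Jonathan, and M. A. Nielsen, ``Approximate transformations and
robust manipulation of bipartite pure-state entanglement,''
\emph{Phys. Rev. A}, vol.~62, 012304, 2000.

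\bibitem{MMLBB26}
F. Meroi, C. Massri, M. Losada, G. Bellomo, and G. M. Bosyk, ``Optimal
approximate quantum conversion from a taut-string principle in
majorization-based resource theories,'' arXiv:2610.28015.

\bibitem{KV12}
I. Kontoyiannis and S. Verd\'u, ``Lossless data compression at finite
blocklengths,'' arXiv:1212.2668.

\bibitem{HH97}
T. S. Han and M. Hoshi, ``Interval algorithm for random number generation,''
\emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, pp.~599--611, 1997.

\bibitem{AW09}
Y. Altu\u{g} and A. B. Wagner, ``Source and channel simulation using arbitrary
randomness,'' arXiv:0908.2141.

\bibitem{ZLC26}
S.-X. Zhang, S. Liu, and Y.-Q. Chen, ``Entanglement embezzlement from diffusive
hydrodynamics,'' arXiv:2609.26362.

\bibitem{Vaa98}
A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\end{thebibliography}
\end{document}
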